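# Continuous Topological Graph Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The topological graph layer TOGL hands each persistence tuple to the vertex that created it. Persistence diagrams are stable, but this assignment is discontinuous. We ask whether it can be made continuous, and at what cost.

If every vertex must output one tuple, the answer is a dichotomy. For filtrations with values in $[0,1]$, the best bottleneck error of a continuous layer is $0$ on graphs that exclude three small induced subgraphs, and exactly $1/4$ on all other graphs.

If tuples may be shared, a stable layer exists for every simplicial complex, homological dimension and field. It departs from the elder rule only by reordering values that are at most $\delta$ apart. On a graph with $n$ vertices, a perturbation of size $\varepsilon$ moves each vertex's distribution of death times by at most $\varepsilon$ in time and $2(1-1/n)\varepsilon/\delta$ in mass. This constant is optimal on every connected graph. In dimension 0 the layer runs in near-linear time.

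## 1 Introduction

Many topological methods for graph learning compute a persistence diagram and pool it into one vector. TOGL (Horn et al., 2022) instead returns each 0-dimensional tuple to the vertex that created it. Later layers can then use the location of a topological feature as well as its lifetime.

This step is not covered by the stability theorem of persistent homology. Horn et al. cite stability as their reason for keeping cycles at the graph level, but connected components have the same problem. When the values of two local minima cross, the two vertices may exchange their death times. The layer is differentiable wherever the vertex values are distinct, yet its derivative does not see these jumps.

A single edge $uv$ shows what this can do to training. Let $f_\theta(u)=\theta+\xi_u$ and $f_\theta(v)=\xi_v$, where $\xi_u,\xi_v$ are independent standard Gaussians with distribution function $\Phi$. Embed a tuple $(b,d)$ as $\mathbf 1[d=\infty]\,(1+\Phi(b))/2$, and let the loss be one minus the embedding at $u$. The derivative of the loss in $\theta$ exists almost surely. It is never positive, and it is negative when $f_\theta(u)<f_\theta(v)$. The expected loss, however, is
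$$\tfrac12+\tfrac12\,\mathbb E\,\Phi(\theta+\xi_u)^2,$$
which is strictly increasing in $\theta$. Every non-zero step of stochastic gradient descent therefore increases the expected loss.

We ask: *can a layer return persistent homology to the vertices of a graph continuously?*

**Our contributions.** We first keep the format of one tuple per vertex and determine, for every graph, the smallest error of a continuous layer (Theorem 1). We then let vertices share tuples. This gives a deterministic, permutation-equivariant layer whose stability constants are bounded independently of the size of the input (Theorem 2). It also handles cycles and higher-dimensional features. Finally, we show that its constant is optimal, and that sharing cannot be limited to a bounded number of tuples per vertex (Theorem 3).

## 2 Background: Tuples and Their Creators

Let $G=(V,E)$ be a graph with $n$ vertices and $m$ edges, and let $f\colon V\to\mathbb R$. An edge takes the larger of the values at its ends. Write $V_t$ and $E_t$ for the vertices and edges of value at most $t$. For a total order $\prec$ on $V$, the *elder rule* gives $v$ the death time
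$$d^\prec(v)=\min\{t:\text{the component of $v$ in $(V,E_t)$ contains some } u\prec v\},$$
where $\min\emptyset=\infty$. If $\prec$ sorts $f$, the $n$ tuples $(f(v),d^\prec(v))$ form the persistence diagram $\mathcal D^{(0)}(f)$. TOGL gives $v$ its own tuple.

We call a tuple $(b,d)$ a *bar* if $b<d$, and *essential* if $d=\infty$. For $s\le t$, let $r_G(s,t)$ be the number of components of $G[V_t]$ that meet $V_s$. This is the number of tuples with $b\le s$ and $d>t$, and these numbers determine the bars.

The *bottleneck distance* between two diagrams is the smallest possible maximum cost of a partial matching. A matched pair costs its $\ell_\infty$ distance, and an unmatched tuple costs $(d-b)/2$. Essential tuples are infinitely far from finite ones. The stability theorem bounds the distance between the diagrams of $f$ and $g$ by $\|f-g\|_\infty$ (Cohen-Steiner et al., 2007).

**Notation.** To treat all dimensions at once, fix a finite simplicial complex, a field $\mathbb F$ and a dimension $p$. A filtration $f$ gives each simplex a value at least as large as the values of its faces. Let $S$ be the set of $p$-simplices and put $N=|S|$. For finite $t$, let $B_t\subseteq\mathbb F^S$ be spanned by the boundaries of the $(p+1)$-simplices of value at most $t$. Let $B_\infty$ be the space of all $p$-cycles.

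For a subspace $U\subseteq\mathbb F^S$ and a total order $\prec$ on $S$, the *pivot set* $\operatorname{piv}_\prec(U)$ consists of the last elements of the supports of the non-zero vectors in $U$. It has $\dim U$ elements. For $\sigma\in\operatorname{piv}_\prec(B_\infty)$, put
$$d^\prec(\sigma)=\min\{t\le\infty:\sigma\in\operatorname{piv}_\prec(B_t)\}.$$
The other simplices create no tuple. If $\prec$ sorts $f$, this is the usual persistence pairing, and the tuples $(f(\sigma),d^\prec(\sigma))$ form $\mathcal D^{(p)}(f)$, including those on the diagonal. For $p=0$ it is the elder rule above.

## 3 Related Work

TOGL builds on the learnable filtrations of Hofer et al. (2020). Its later theory concerns which graphs the diagrams distinguish (Ballester and Rieck, 2023; Immonen et al., 2023). Immonen et al. also observe that forcing filtrations to be injective can destroy isomorphism invariance.

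The closest work on stable locations is that of Bendich et al. (2020), who average unstable outputs of persistence computations over random perturbations. Their method is very general. Their Gaussian bound is stated in the Euclidean norm, so it grows like $\sqrt N$ in the supremum norm of the stability theorem. Their bounds for compactly supported kernels grow faster. Our constant stays bounded, and our layer needs no sampling. He et al. (2026) prove stability for per-vertex barcodes built from links and deletions. Those are new barcodes, whereas we divide the global diagram among the vertices.

The points of a diagram can be permuted along a loop of filtrations. This *monodromy* was found by Cerri et al. (2013) and has since been studied by Hickok (2022), Arya et al. (2024), Chambers et al. (2025, 2026), and Giunti and Munch (2026). Dym et al. (2024) give related obstructions to ordering a point cloud continuously. Monodromy is the idea behind our lower bound. To our knowledge, the classification of graphs and the exact error in Theorem 1 are new. The graph-theoretic step is the complemented form of a theorem of Olariu (1990), which we reprove for completeness.

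Our layer uses Euclidean projection onto a matroid base polytope. The level-set structure of this projection goes back to Fujishige (1980), and Djolonga and Krause (2017) use it as a neural layer. Projection onto a simplex is the sparsemax of Martins and Astudillo (2016). Trade-offs between accuracy and Lipschitz constants have been studied for soft maxima (Epasto et al., 2020) and for spanning trees (Kumabe and Yoshida, 2023). Our contribution is to apply the projection to all the spaces $B_t$ together, and to show that the result is a faithful and optimally stable version of the persistence pairing.

## 4 Layers with One Tuple per Vertex

A *listing* on $G$ is a continuous map from $[0,1]^V$ to lists of tuples of a fixed length. Its *error* is the supremum over $f$ of the bottleneck distance between the list and $\mathcal D^{(0)}(f)$. Any continuous network that outputs one tuple per vertex is a listing of length $n$. We do not require equivariance, or that a tuple be placed near its creator.

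Three graphs decide what a listing can achieve:

- the five-vertex path $P_5$;
- the *bull*, a triangle with a leaf attached to each of two vertices;
- the *A-graph*, a four-cycle with a leaf attached to each of two adjacent vertices.

**Theorem 1.** *Let $G$ be a graph with $n$ vertices.*

1. *If $G$ has no induced $P_5$, bull or A-graph, it has a listing of length $n$ with error $0$. Its finite coordinates are built from the vertex values by minima and maxima.*
2. *Otherwise, every listing on $G$, of any length, has error at least $1/4$. Some listing of length $n$ attains this error.*

*Proof sketch.* The graphs in the first case are obtained by substitution from graphs without three independent vertices. Exact listings can be carried through a substitution. In the second case, we find a square of filtrations and an entry of the list that must wind around $(1/4,3/4)$ on the boundary of the square. If the error is below $1/4$, the entry cannot visit this point anywhere in the square, which is a contradiction. Appendix A gives the full proof. ∎

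For comparison, discarding every finite bar has error at most $1/2$. The optimal listing in the second case keeps the lengths of the finite bars and discards their positions. This case includes every connected graph of diameter at least four, and every graph with an induced hexagon.

## 5 The Shared Layer

We now let a simplex hold fractions of several tuples. The birth coordinate in TOGL is the value of the simplex itself, which is already stable. Only the death coordinate needs to change.

A *sharing rule* gives each $\sigma\in S$, for each filtration, a non-negative measure $\mu_\sigma$ on $\mathbb R\cup\{\infty\}$ of mass at most one. Fix $\delta>0$. Call an order on $S$ *admissible* if $\sigma\prec\tau$ implies $f(\sigma)\le f(\tau)+\delta$. We ask for two properties.

- The rule is *conservative* if $\sum_\sigma\mu_\sigma$ is the counting measure of the death times in $\mathcal D^{(p)}(f)$.
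- The rule is *$\delta$-faithful* if $\mu_\sigma(\{t\})>0$ only when $t=d^\prec(\sigma)$ for some admissible order $\prec$.

Thus every tuple is handed out in full, and only to simplices that could have created it had some near-ties been resolved differently.

For a subspace $U\subseteq\mathbb F^S$, let $P(U)\subseteq\mathbb R^S$ be the convex hull of the indicator vectors of $\operatorname{piv}_\prec(U)$ over all orders. This is the base polytope of the matroid represented by $U$. Let $z^U(f)$ be the point of $P(U)$ nearest to $f|_S/\delta$ in the Euclidean norm. The *shared layer* is defined by the distribution functions
$$F^f_\sigma(t):=\mu_\sigma\big((-\infty,t]\big)=z_\sigma^{B_t}(f),\qquad t\le\infty. \tag{1}$$
Given an embedding function $\psi$, its output at $\sigma$ is
$$\Psi_\sigma(f)=\int\psi(f(\sigma),t)\,d\mu_\sigma(t).$$
The construction uses no numbering of the simplices, so it is equivariant.

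**Details in dimension 0.** Pour a volume $\delta$ of water into each component $C$ of $(V,E_t)$. It rises to the level $\lambda_C$ given by $\sum_{u\in C}(\lambda_C-f(u))_+=\delta$. For $v\in C$, definition (1) becomes
$$\mu_v\big((t,\infty]\big)=\frac{(\lambda_C-f(v))_+}{\delta}. \tag{2}$$
When components merge, the level falls, and every submerged vertex receives part of the resulting death. For example, on an edge with values $0$ and $\delta/2$, the two vertices hold $3/4$ and $1/4$ of the essential tuple.

**Complexity and limitations.** In dimension 0, all outputs can be computed in $O((n+m)\log n)$ operations, provided $\psi$ is a sum of a fixed number of products $\psi_1(b)\psi_2(d)$ (Appendix C). In higher dimensions, each projection is a polynomial-time submodular optimisation problem. We do not have a near-linear algorithm for it. Since a simplex keeps its own value as its birth, the birth attached to a shared death is accurate only up to $\delta$. Our results are theoretical, and we make no claim about benchmark accuracy.

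### 5.1 Stability & Optimality

**Theorem 2.** *For every finite complex, field, dimension $p$ and $\delta>0$, equation (1) defines a sharing rule. Put $L=2(1-1/N)/\delta$.*

1. *The rule is conservative and $\delta$-faithful. It divides each tuple $(b,d)$ among simplices $\sigma$ with $|f(\sigma)-b|\le\delta$.*
2. *If $\|f-g\|_\infty\le\varepsilon$, then for every $\sigma\in S$ and $t\le\infty$,*
$$F^f_\sigma(t)\le F^g_\sigma(t+\varepsilon)+L\varepsilon. \tag{3}$$
3. *Let $f$ and $g$ take values in $[0,1]$. Let $\psi\colon[0,1]\times([0,1]\cup\{\infty\})\to[-1,1]$ be 1-Lipschitz in each finite argument. Then, for every $q\in[1,\infty]$,*
$$\|\Psi(f)-\Psi(g)\|_q\le(2+8/\delta)\,\|f-g\|_q,$$
*where the norm on the right is taken over all simplices.*

*Proof sketch.* The projection $z^U$ increases coordinatewise with $U$, so (1) is a distribution function. It is piecewise affine in $f$, and each linear part subtracts block averages and divides by $\delta$. This gives the constant $L$. Faithfulness follows from a connectivity argument in a matroid. Appendix B gives the full proof. ∎

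For vertex filtrations and $q=\infty$, the norm in part 3 is simply the largest change at a vertex. The bound then depends on neither the size nor the degrees of the graph. Taking $p=1$ gives stable cycle features on individual edges.

**Theorem 3.** *Consider conservative, $\delta$-faithful sharing rules for vertex filtrations in dimension $0$.*

1. *On any connected graph with $n$ vertices, such a rule can satisfy (3) only with a constant $L\ge2(1-1/n)/\delta$.*
2. *For every $k\ge1$ there is a tree with $2k+1$ vertices on which the following holds. If such a rule is weakly continuous in $f$, then under some filtration it gives one vertex mass $1/k$ at each of $k$ distinct death times.*

The first part shows that the shared layer is optimal on each connected graph separately. The second explains why the output has to be a distribution. Both are proved in Appendix B.

### 5.2 Gradients & Expressive Power

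By Theorem 2, a network made of shared layers and Lipschitz components is Lipschitz. Suppose that its loss is locally Lipschitz in the parameters, with a constant that is integrable over the data. By the theorems of Rademacher and Fubini, at almost every parameter value the loss is differentiable for almost every input. Dominated convergence then shows that the expected gradient is the gradient of the expected loss. This rules out the failure described in the introduction.

No distinguishing power of the diagrams is lost. Suppose that any two values of $f$ are equal or more than $\delta$ apart, as can be arranged by rescaling. By Theorem 2, each simplex then shares only in tuples born at its own value. The pairs $(f(\sigma),\mu_\sigma)$ therefore determine the diagram exactly. Ties remain informative at the vertex level. Under a constant filtration, each vertex of a hexagon has mass $1/6$ at $\infty$, while each vertex of two disjoint triangles has mass $1/3$.

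## 6 Conclusion

A continuous layer can report the 0-dimensional diagram as one tuple per vertex only on graphs without an induced $P_5$, bull or A-graph. On every other graph, its worst-case error is at least a quarter of the range of the filtration. Sharing tuples removes this obstruction in all dimensions, with a stability constant that is optimal on every connected graph. We leave open whether cycles can be shared in near-linear time, and how the tolerance $\delta$ affects generalisation in practice.

## A Layers with One Tuple per Vertex: Proofs

### A.1 The structure of the graphs

A *switch* consists of four distinct vertices $a,x,y,c$ and a non-empty connected set $Y$ avoiding them, such that:

- $a$ and $c$ are non-adjacent and have no neighbours in $Y$;
- $x$ is adjacent to $a$ but not to $c$, and $y$ is adjacent to $c$ but not to $a$;
- both $x$ and $y$ have neighbours in $Y$.

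**Lemma 1.** *A graph has a switch if and only if it has an induced $P_5$, bull or A-graph.*

*Proof.* Each of the three graphs is a switch. Take $a,c$ to be its leaves, $x,y$ their neighbours, and $Y$ the remaining vertices.

Conversely, take a shortest path $b_1,\dots,b_k$ in $Y$ from a neighbour of $x$ to a neighbour of $y$. On this path only $b_1$ is adjacent to $x$, and only $b_k$ is adjacent to $y$. If $k=1$, we obtain a $P_5$ or a bull. If $k=2$, we obtain an A-graph when $xy$ is an edge, and the induced path $a,x,b_1,b_2,y$ otherwise. If $k\ge3$, the path $a,x,b_1,b_2,b_3$ is induced. ∎

A *module* is a set $M$ with $2\le|M|<n$ such that every vertex outside $M$ is adjacent to all or none of $M$. Write $\Gamma[v]$ for the closed neighbourhood of $v$.

**Lemma 2** (cf. Olariu, 1990). *A graph with three independent vertices and no switch has a module.*

*Proof.* Choose a maximal set $R$ such that $G[R]$ has at least three components. Every vertex outside $R$ has neighbours in at least two of them. If every such vertex is adjacent to all of $R$, the union of two components is a module.

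Otherwise some $w\notin R$ has a non-neighbour $c\in R$. If some component contains no neighbour of $w$, choose $c$ there. In either case, $w$ has neighbours $u,u'$ in two distinct components that do not contain $c$. Let $H$ be the component of $G-\Gamma[c]$ containing the path $u,w,u'$. Let $M$ be the component of the *complement* of $G[H]$ that contains $u$ and $u'$. Then $|M|\ge2$ and $c\notin M$.

Suppose that some $y\notin M$ has both a neighbour and a non-neighbour in $M$. Every vertex of $H\setminus M$ is adjacent to all of $M$, so $y\notin H$. Since $y$ has a neighbour in $H$, it is adjacent to $c$. Since $M$ is connected in the complement, it contains non-adjacent vertices $a,b$ such that $y$ is adjacent to $b$ but not to $a$.

Let $Y$ be the component of $b$ in $G[H]-\Gamma[a]$. As $H$ is connected, some neighbour $x\in H$ of $a$ has a neighbour in $Y$. Now $a,x,y,c$ and $Y$ form a switch, a contradiction. Hence $M$ is a module. ∎

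### A.2 Exact listings

*Proof of Theorem 1, part 1.* Put $\tilde r_G=(r_G-1)_+$. By induction on $n$, we construct $n-1$ pairs $(b_i,d_i)$ of min–max expressions, where $d_i$ may also be the constant $\infty$, such that
$$\#\{i:b_i\le s,\ d_i>t\}=\tilde r_G(s,t)\qquad\text{for all } f \text{ and all } s\le t. \tag{4}$$
The tuples $(b_i,\max(b_i,d_i))$, together with $(\min f,\infty)$, then have counting function $r_G$. They therefore form an exact listing. A pair $(\min f,\min f)$ contributes nothing to (4) and can be used as padding. Padding alone settles complete graphs.

Suppose that $G$ is not complete but has no three independent vertices. Then $r_G\le2$. Define
$$b_1=\min_{u\ne v,\ uv\notin E}\max(f(u),f(v)),\qquad d_1=\max_{R:\ G[R]\text{ disconnected}}\ \min_{v\notin R}f(v).$$
We have $b_1\le s$ exactly when $V_s$ contains a non-adjacent pair. We have $d_1>t$ exactly when $V_t$ lies in a set $R$ with $G[R]$ disconnected. Both hold if $r_G(s,t)=2$.

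Conversely, suppose that both hold. The graph $G[R]$ is a disjoint union of two cliques, so the non-adjacent pair lies in different components of $G[V_t]$. Thus $r_G(s,t)=2$. The pair $(b_1,d_1)$, with padding, gives (4).

In the remaining case, Lemmas 1 and 2 provide a module $M$. Let $G'$ be obtained by deleting all but one vertex of $M$, and give that vertex the value $\min_M f$. Both $G'$ and $G[M]$ are smaller induced subgraphs of $G$, so induction applies to them. Let $\nu$ be the smallest value of a neighbour of $M$ outside $M$, or $\infty$ if there is none.

If $t\ge\nu$, the vertices of $M\cap V_t$ have a common neighbour in $V_t$, so $r_G(s,t)=r_{G'}(s,t)$. If $t<\nu$, they have no edges to the rest of $V_t$. The module then contributes $r_{G[M]}(s,t)$ to $r_G(s,t)$, and $\min(1,r_{G[M]}(s,t))$ to $r_{G'}(s,t)$. In both cases,
$$\tilde r_G(s,t)=\tilde r_{G'}(s,t)+\mathbf 1[t<\nu]\,\tilde r_{G[M]}(s,t).$$
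Take the $n-|M|$ pairs for $G'$, and add $(b,\min(d,\nu))$ for each of the $|M|-1$ pairs $(b,d)$ for $G[M]$. These pairs satisfy (4). ∎

### A.3 The error $1/4$

*Proof of Theorem 1, part 2.* For the upper bound, list the essential tuple of each component exactly. Sort the lengths of the finite tuples, and report a length $\ell$ as the tuple $((1-\ell)/2,(1+\ell)/2)$. The sorted lengths are continuous by the stability theorem. If $\ell\ge1/2$, the reported tuple is within $(1-\ell)/2\le1/4$ of the true one. If $\ell<1/2$, both can be left unmatched at cost below $1/4$.

For the lower bound, suppose that a listing has error $\eta<1/4$. By continuity, each of its entries is either always finite or always essential. We will use the following observation.

> ($*$) An entry of length $1/2$ must be matched to a bar within distance $\eta$. That bar has length strictly between $0$ and $1$.

Fix a switch, which exists by Lemma 1. For $(\alpha,\beta)\in[0,1]^2$, let $f_{\alpha,\beta}$ equal $0$ on $Y\cup\{c\}$, $\alpha$ at $y$, $\beta$ at $a$, and $1$ elsewhere. Its finite bars are $(0,\alpha)$ and $(\beta,1)$, omitting either one if it has length zero.

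*Step 1: one entry is long at two opposite corners of the square.* Consider the sets
$$Y\cup\{c\}\ \subset\ Y\cup\{a,x,c\}\ \supset\ \{a,c\}\ \subset\ Y\cup\{a,y,c\}.$$
Each induces two components, and each inclusion is a bijection on components. To each set associate the function that is $0$ on it and $1$ elsewhere. Interpolating linearly between consecutive functions gives a path from $f_{1,1}$ to $f_{0,0}$. Along this path the only finite bar is $(0,1)$.

Let $T$ be the entry matched to $(0,1)$ at $f_{1,1}$. Its length there is at least $1-2\eta>1/2$. By ($*$), its length never equals $1/2$ along the path. So its length also exceeds $1/2$ at $f_{0,0}$. At $f_{0,1}$ there is no finite bar, so its length there is at most $2\eta<1/2$.

*Step 2: the winding argument.* The point $o=(1/4,3/4)$ divides the line $d-b=1/2$ into two open rays. Call them $\Lambda^-$, where $b<1/4$, and $\Lambda^+$, where $d>3/4$. If $T(f_{\alpha,\beta})$ lies on this line, ($*$) leaves two possibilities.

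- It is matched to $(0,\alpha)$. Then $0<\alpha<1$, and it lies on $\Lambda^-$.
- It is matched to $(\beta,1)$. Then $0<\beta<1$, and it lies on $\Lambda^+$.

In particular, $T$ avoids $o$ on the whole square. Its angle around $o$ therefore has a continuous real lift $\omega(\alpha,\beta)$. Measure the angle so that $\Lambda^-$ corresponds to even multiples of $\pi$, $\Lambda^+$ to odd multiples, and length above $1/2$ to $\sin\omega>0$.

On the sides $\alpha\in\{0,1\}$, the lift avoids even multiples of $\pi$. On the sides $\beta\in\{0,1\}$, it avoids odd multiples. By Step 1 we may assume $\omega(0,1)\in(-\pi,0)$, and we have $\sin\omega>0$ at $(1,1)$ and at $(0,0)$.

Following the side $\beta=1$ gives $\omega(1,1)\in(0,\pi)$. Continuing along $\alpha=1$ gives $\omega(1,0)>0$.

Following the side $\alpha=0$ instead gives $\omega(0,0)\in(-2\pi,-\pi)$. Continuing along $\beta=0$ gives $\omega(1,0)<-\pi$. This is a contradiction. ∎

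## B The Shared Layer: Proofs

### B.1 Properties of the projection

For $I\subseteq S$, write $\mathbb F^I$ for the vectors supported on $I$. Put $\rho_U(I)=\dim(U\cap\mathbb F^I)$ and $z(I)=\sum_{\sigma\in I}z_\sigma$.

The pivots of $U\cap\mathbb F^I$ are pivots of $U$ that lie in $I$. Hence $|\operatorname{piv}_\prec(U)\cap I|\ge\rho_U(I)$, with equality when $I$ is an initial segment of $\prec$. Every $z\in P(U)$ therefore satisfies
$$0\le z\le1,\qquad z(S)=\dim U,\qquad z(I)\ge\rho_U(I)\quad\text{for all } I. \tag{5}$$

The next three lemmas use standard arguments for base polytopes (cf. Fujishige, 1980).

**Lemma 3.** *Let $z=z^U(f)$ and $w=f|_S-\delta z$. Then $z(I)=\rho_U(I)$ for every sublevel set $I=\{w\le\lambda\}$.*

*Proof.* Since $z$ is the projection of $f|_S/\delta$, it maximises $\langle w,\cdot\rangle$ on $P(U)$. For any $z^*\in P(U)$,
$$\langle w,z^*\rangle=(\max w)\dim U-\int_{\min w}^{\max w}z^*(\{w\le\lambda\})\,d\lambda.$$
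By (5), the integrand is at least $\rho_U(\{w\le\lambda\})$. The pivot set of an order that sorts $w$ attains this bound for all $\lambda$ at once. So every maximiser attains it too. ∎

**Lemma 4.** *The map $f|_S\mapsto z^U(f)$ is $L$-Lipschitz in every $\ell_q$ norm.*

*Proof.* Let $C$ be a level set of $w$. By Lemma 3, $z(C)$ is an integer $k_C\in[0,N]$. Since $f-\delta z$ is constant on $C$,
$$z_\sigma=\frac{k_C}{|C|}+\frac1\delta\Big(f(\sigma)-\frac1{|C|}\sum_{\tau\in C}f(\tau)\Big)\qquad(\sigma\in C).$$
Thus the continuous map $z^U$ agrees at each point with one of finitely many affine maps. In their matrices, every absolute row or column sum has the form $2(1-1/|C|)/\delta\le L$. Their operator norms on $\ell_q$ are therefore at most $L$. Any line segment splits into finitely many pieces on which $z^U$ equals one of these maps. Summing over the pieces proves the claim. ∎

In the next two proofs, $z,w,\rho$ belong to $U$, and $z',w',\rho'$ belong to $U'$, for the same $f$.

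**Lemma 5.** *If $U\subseteq U'$, then $z\le z'$ coordinatewise.*

*Proof.* Suppose that $z_\sigma>z'_\sigma$, so that $w_\sigma<w'_\sigma$. Put $I=\{w\le w_\sigma\}$, $I'=\{w'\le w_\sigma\}$ and $D=I\setminus I'$. Then $\sigma\in D$. Throughout $D$ we have $w<w'$, so $z(D)>z'(D)$. But Lemma 3 and (5) give
$$z(D)\le\rho(I)-\rho(I\cap I')\le\rho'(I\cup I')-\rho'(I')\le z'(D).$$
The middle inequality holds because its two sides are the dimensions of the restrictions to $D$ of the nested spaces $U\cap\mathbb F^I\subseteq U'\cap\mathbb F^{I\cup I'}$. This is a contradiction. ∎

For faithfulness we need one classical fact. Call the minimal supports of the non-zero vectors of a subspace its *circuits*. Being equal or lying on a common circuit is an equivalence relation on the coordinates (Oxley, 2011, Section 4.1). The subspace is spanned by its vectors of minimal support, so it is the direct sum of its restrictions to the equivalence classes.

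**Lemma 6.** *Let $U$ have codimension one in $U'$, and suppose that $z'_\sigma>z_\sigma$. Then $\sigma\in\operatorname{piv}_\prec(U')\setminus\operatorname{piv}_\prec(U)$ for some admissible order $\prec$.*

*Proof.* By Lemma 5, $w'\le w$. Put $\lambda=w'_\sigma$, and let
$$I=\{w\le\lambda\}\subseteq I'=\{w'\le\lambda\},\qquad D=I'\setminus I.$$
Then $\sigma\in D$, and $z'>z$ throughout $D$. Let $W\subseteq W'$ be the restrictions to $D$ of $U\cap\mathbb F^{I'}$ and $U'\cap\mathbb F^{I'}$. For every non-empty $Q\subseteq D$, Lemma 3 and (5) give
$$\dim(W\cap\mathbb F^Q)=\rho(I\cup Q)-\rho(I)\le z(Q)<z'(Q)\le\rho'(I')-\rho'(I'\setminus Q)=\dim(W'|_Q). \tag{6}$$

Taking $Q=D$ shows that $W\ne W'$, so $W$ has codimension one in $W'$. Choose a linear form $\varphi$ on $W'$ with kernel $W$. Add a new coordinate $\star$ and set
$$\widehat W=\{(u,\varphi(u)):u\in W'\}\subseteq\mathbb F^{D\cup\{\star\}}.$$
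An equivalence class $Q$ of $\widehat W$ that avoids $\star$ would satisfy $W'|_Q=W\cap\mathbb F^Q$, contrary to (6). So there is only one class, and $\widehat W$ has a circuit $C\cup\{\star\}$ with $\sigma\in C\subseteq D$. It follows that some vector of $W'$ has support $C$, and that no non-zero vector of $W$ is supported within $C$.

Define $h=w$ on $I$, $h=\lambda$ on $D$, and $h=w'$ outside $I'$. Then $w'\le h\le w$, and hence $f-\delta\le h\le f$. Every order that sorts $h$ is therefore admissible. Choose one that begins with $I$, continues with $C\setminus\{\sigma\}$, and then takes $\sigma$.

The vector of $W'$ with support $C$ lifts to a vector of $U'$ whose last element is $\sigma$. A vector of $U$ with last element $\sigma$ would restrict to a non-zero vector of $W$ supported within $C$, and there is none. ∎

### B.2 Proof of Theorem 2

By Lemma 5, the function (1) is non-decreasing in $t$. It is a right-continuous step function, starts at $0$, and is at most $1$. So it defines a sharing rule.

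*Part 1.* Refine the spaces $B_t$ to a flag $0=U_0\subset U_1\subset\dots\subset U_r=B_\infty$ with $\dim U_j=j$. Let $d_j$ be the first $t$ with $U_j\subseteq B_t$.

Under any order, $U_j$ has exactly one pivot that $U_{j-1}$ lacks. This pivot has death time $d_j$. It is the earliest simplex that occurs as the last element of a vector in $U_j\setminus U_{j-1}$. For an order that sorts $f$, its value is therefore
$$b_j=\min_{u\in U_j\setminus U_{j-1}}\ \max_{\tau\in\operatorname{supp}u}f(\tau).$$
The tuples of the diagram are thus $(b_j,d_j)$ for $1\le j\le r$.

Give $\sigma$ the share $z^{U_j}_\sigma-z^{U_{j-1}}_\sigma$ of tuple $j$. These shares are non-negative by Lemma 5, and they sum to one over $\sigma$ by (5). Placing the shares of $\sigma$ at the times $d_j$ gives $\mu_\sigma$. So the rule is conservative.

If the share of $\sigma$ in tuple $j$ is positive, Lemma 6 makes $\sigma$ the new pivot of $U_j$ under an admissible order. Hence $d^\prec(\sigma)=d_j$, which proves faithfulness. In this order, some vector of $U_j\setminus U_{j-1}$ ends at $\sigma$, so $b_j\le f(\sigma)+\delta$. Every such vector ends at $\sigma$ or later, so $f(\sigma)\le b_j+\delta$.

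*Part 2.* We have $B_t(f)\subseteq B_{t+\varepsilon}(g)$. Lemmas 5 and 4 give
$$z^{B_t(f)}_\sigma(f)\le z^{B_{t+\varepsilon}(g)}_\sigma(f)\le z^{B_{t+\varepsilon}(g)}_\sigma(g)+L\varepsilon.$$

*Part 3.* Sort the $(p+1)$-simplices by their values $t_1\le\dots\le t_k$. For $0\le j\le k$, let $X_j$ be spanned by the boundaries of the first $j$ of them. Put $t_{k+1}=\infty$ and $X_{k+1}=B_\infty$. However ties are sorted,
$$\Psi_\sigma(f)=\sum_{j=1}^{k+1}\psi(f(\sigma),t_j)\,\big(z^{X_j}_\sigma-z^{X_{j-1}}_\sigma\big). \tag{7}$$
This formula makes sense for arbitrary values in $[0,1]$, whether or not they form a filtration. We pass from $f$ to $g$ in three steps.

First, move the values of the $(p+1)$-simplices linearly. The segment splits into finitely many closed pieces, each with a fixed sorted order. On a piece, the weights in (7) with $j\le k$ form a fixed non-negative matrix with row and column sums at most one. Its norm on $\ell_q$ is at most one. This step therefore costs at most $\|f-g\|_q$.

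Second, change the first argument of $\psi$. The weights of each $\sigma$ sum to at most one, so this also costs at most $\|f-g\|_q$.

Third, change the argument of the projections. Summation by parts writes (7) as $\sum_jc_{\sigma j}z_\sigma^{X_j}$. Here $|c_{\sigma j}|\le t_{j+1}-t_j$ for $j<k$, while $|c_{\sigma k}|\le2$ and $|c_{\sigma,k+1}|\le1$. Thus $\sum_j\max_\sigma|c_{\sigma j}|\le4$. By Lemma 4, this step costs at most $4L\|f-g\|_q$.

The total is at most $(2+8/\delta)\|f-g\|_q$. ∎

### B.3 Proof of Theorem 3

In dimension 0 there are $n$ tuples, so a conservative rule gives every vertex mass exactly one.

*Part 1.* Take $f\equiv0$. There is one essential tuple, so some vertex $v$ has mass at most $1/n$ at $\infty$. Thus $F^f_v(0)\ge1-1/n$.

For $\varepsilon>\delta/2$, let $g$ equal $-\varepsilon$ at $v$ and $\varepsilon$ elsewhere. Every admissible order for $g$ begins with $v$. By faithfulness, $F^g_v(t)=0$ for all finite $t$. Now (3) gives $L\varepsilon\ge1-1/n$. Let $\varepsilon$ decrease to $\delta/2$.

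*Part 2.* Take a tree with centre $c$ and $k$ legs $c,u_i,v_i$. Fix distinct numbers $t_i>2\delta$. For a probability vector $\zeta\in\mathbb R^k$, set
$$f(c)=0,\qquad f(u_i)=t_i,\qquad f(v_i)=2\delta(1-2k\zeta_i).$$
Some $\zeta_i$ is at least $1/k$, and the corresponding $v_i$ precedes $c$ in every admissible order. Hence $\mu_c$ is a probability measure on $\{t_1,\dots,t_k\}$. If $\zeta_i=0$, then $c$ precedes both $u_i$ and $v_i$ in every admissible order, so $\mu_c(\{t_i\})=0$.

The map $\zeta\mapsto(\mu_c(\{t_i\}))_i$ is therefore a continuous self-map of the simplex that sends every face into itself. Such a map is surjective, by a standard consequence of Brouwer's theorem. In particular, it takes the value $(1/k,\dots,1/k)$. ∎

## C Computational Details

In dimension 0 and for finite $t$, a pivot set of $B_t$ omits exactly one vertex from each component of $(V,E_t)$. Any such choice of vertices can occur. On each component, $1-z^{B_t}$ is therefore the projection of $-f/\delta$ onto the probability simplex. This is formula (2).

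To evaluate it, sort the edges and build the binary merge forest in $O((n+m)\log n)$ operations. A leaf $\{v\}$ has level $f(v)+\delta$, and levels do not increase towards the root. For each current component $C$, keep the vertices with $f(v)<\lambda_C$ in a meldable max-heap, together with their number and the sum of their values.

At a merge, meld the two heaps into a heap $H$ and compute
$$\hat\lambda=\frac{\delta+\sum_{v\in H}f(v)}{|H|}.$$
While the largest value in $H$ is at least $\hat\lambda$, delete it and recompute $\hat\lambda$. The number $\hat\lambda$ is always at least the true level, so no submerged vertex is deleted. When the loop stops, $\hat\lambda$ equals the true level. Each vertex is deleted at most once overall, so all levels are found in $O(n\log n)$ operations.

Let $\{v\}=C_0\subset C_1\subset\dots\subset C_r$ be the ancestors of $v$. Let $C_i$ be formed at time $t_i$, and put $t_{r+1}=\infty$. If $j$ is the last index with $\lambda_{C_j}>f(v)$, then (2) gives
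$$\delta\int\psi_2\,d\mu_v=\sum_{i=1}^{j}\psi_2(t_i)\,(\lambda_{C_{i-1}}-\lambda_{C_i})+\psi_2(t_{j+1})\,(\lambda_{C_j}-f(v)).$$
The sum is a difference of two prefix sums along a path from the root. During a depth-first traversal of the forest, $j$ is found by binary search on the current path. Each vertex thus needs $O(\log n)$ further operations. Multiplying by $\psi_1(f(v))$ and adding the finitely many product terms gives $\Psi_v(f)$.
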